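# A Random Conjugate Gradient Parameter That Beats Every Deterministic Nonnegative One In The Worst Case Under Line Minimization On Long Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-term conjugate gradient methods whose line search minimizes the objective over an interval chosen by the method. Our new method multiplies the weight of the current gradient, in some iterations, by an exponential random variable. On every smooth strongly convex function with known Lipschitz constant and known, sufficiently large condition number $\kappa$, it halves the expected error every $\lceil\kappa^{6/7}\log\kappa\rceil$ iterations. Steepest descent may need order $\kappa$. The randomness is essential in the following sense. Suppose that a deterministic method uses nonnegative parameters computed from the data at its iterates, and that its search intervals, like ours, exceed the Lipschitz step by a factor of at least $C\log\kappa$. Then in high dimension it may need order $\kappa/\log^3\kappa$ iterations.

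## 1 Introduction

Consider the problem $\min\{f(x):x\in R^n\}$, where $f$ has an $L$-Lipschitz gradient and least value $f^*$. Write $g_k=\nabla f(x_k)$. A conjugate gradient method searches along the directions

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1}$$

Many formulas for $\beta_k$ have been proposed [3]. Liu, Cheng and Li [1] damped the one of Dai and Yuan [2] to

$$\beta_k=\frac{\|g_k\|^2}{\mu|\langle d_{k-1},g_k\rangle|+\langle d_{k-1},g_k-g_{k-1}\rangle},\qquad \mu>1, \tag{2}$$

and obtained sufficient descent and global convergence. Steepest descent has both properties too. The question behind the search for formulas is whether some choice of $\beta_k$ is provably much better than $\beta_k=0$ when $f$ is not quadratic.

Let $f$ be strongly convex with modulus $L/\kappa$. Steepest descent needs order $\kappa$ iterations in the worst case to halve $f-f^*$. Nemirovsky and Yudin [4] showed that classical conjugate gradient methods can be slower still, and the bounds of Das Gupta, Freund, Sun and Taylor [5] for the Fletcher–Reeves and Polak–Ribière methods give no gain. Kuruzov, Dorofeev and Gasnikov [6] show that even the plane search version can need order $\kappa$. For the related heavy-ball method, Ma and Zhang [7] rule out the optimal rate with predetermined schedules. Nesterov's method [8] needs only $O(\sqrt\kappa)$ iterations, and Karimi and Vavasis [9] obtain its rate by switching to it. Neither keeps the recurrence (1).

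When $\beta_k\ge0$, the directions can be rescaled into convex combinations:

$$p_1=g_1,\qquad p_k=(1-\lambda_k)p_{k-1}+\lambda_kg_k,\qquad x_{k+1}=x_k-\alpha_kp_k. \tag{3}$$

The correspondence is $d_k=-p_k/\lambda_k$ and $\beta_k=\lambda_{k-1}(1-\lambda_k)/\lambda_k$, with $\lambda_1=1$ and $0<\lambda_k\le1$. We also allow $\lambda_k=0$, which continues along the same line. The stepsize is given by the limited minimization rule (see [10]):

$$\alpha_k\text{ is the least minimizer of } f(x_k-\alpha p_k)\text{ on }\Big[0,\;W_k\frac{\langle g_k,p_k\rangle}{L\|p_k\|^2}\Big]. \tag{4}$$

The choice $W_k=1$ gives the Lipschitz step, and $W_k=\infty$ gives the exact line search.

Our main result, Theorem 1, is that a random choice of $\lambda_k$, with finite $W_k\ge\kappa^{1/7}/\sqrt{\log\kappa}$, halves the expected error in $\lceil\kappa^{6/7}\log\kappa\rceil$ iterations when $\kappa$ is large. Theorem 2 shows that deterministic rules based on the data at the iterates, with $W_k\ge C\log\kappa$, cannot lower the exponent below one.

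Several ingredients are known. The form (3) with the shortest possible $p_k$ is Wolfe's conjugate subgradient recurrence [11]. Under exact line search it generates the same points as (2). Aggregated affine minorants come from bundle methods [12]. Zhang and Cutkosky [13] applied the identity $Eh(\xi)-h(0)=Eh'(\xi)$, for exponential $\xi$, to a random stepsize. Here it is applied to the direction, and $h$ is the optimal value of the line search. Random stepsizes are also known to accelerate gradient descent on separable functions [14].

Below, $c$ and $C$ are positive absolute constants that may change from line to line. Other auxiliary notation is local to each section.

## 2 New Algorithm and Complexity

In this section $f$ is convex, has an $L$-Lipschitz gradient and attains its minimum. The algorithm is given $L$ and a large number $\kappa$, and it uses

$$\Delta=\kappa^{2/7},\qquad w=\sqrt{\Delta/\log\kappa},\qquad N=\lceil\kappa^{6/7}\log\kappa\rceil .$$

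We write $s_k=\|p_k\|$ and $r_k=\langle g_k,p_{k-1}\rangle/s_{k-1}^2$.

Step 1. Set $p_0=g_1$ and $k=1$.

Step 2. If $g_k=0$, stop. Call iteration $k$ *random* if $r_k<1$ and

$$\|g_k\|>\begin{cases}\Delta s_{k-1}&\text{if iteration }k-1\text{ was random},\\ 2\Delta s_{k-1}&\text{otherwise}.\end{cases}$$

All other iterations, including the first, are *ordinary*.

Step 3. In an ordinary iteration, let $p_k$ be the shortest vector on the segment from $p_{k-1}$ to $g_k$, and set $W_k=w$.

Step 4. In a random iteration, draw an independent exponential variable $\xi$ of mean one, and set

$$t=\xi\,\frac{s_{k-1}^2}{\|g_k\|^2},\qquad v=p_{k-1}+tg_k,\qquad p_k=\frac{v}{1+t},\qquad W_k=\Delta\frac{\|v\|^2}{s_{k-1}^2}.$$

Step 5. Compute $x_{k+1}$ by (3) and (4). If $k<N$, increase $k$ by one and go to Step 2. Otherwise begin a new cycle at Step 1 from $x_{N+1}$.

By (4), $r_k\ge0$. For $k\ge 2$ we have $r_k>0$ only if the previous search ended at the right end of its interval. It follows that $W_k\ge w$ in every iteration, and every $-p_k$ is a descent direction. If $r_k=0$ and $\xi=1$, Steps 3 and 4 give the same $p_k$.

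In the proofs we scale $f$ so that $L=1$. We use the standard inequality

$$f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\tfrac12\|\nabla f(x)-\nabla f(y)\|^2. \tag{5}$$

Let $a_0$ be the tangent affine function of $f$ at $x_1$, and put

$$a_k(x)=(1-\lambda_k)a_{k-1}(x)+\lambda_k\big(f(x_k)+\langle g_k,x-x_k\rangle\big).$$

Then $a_k\le f$ and $\nabla a_k=p_k$. Define

$$H_k=f(x_k)-f(x_{k+1}),\qquad \varepsilon_k=(1-r_k)_+,\qquad \psi_k=\frac{f(x_{k+1})-a_k(x_{k+1})}{s_k^2}.$$

We have $\psi_0=0$ and

$$\psi_k=(1-\lambda_k)\frac{s_{k-1}^2}{s_k^2}\,\psi_{k-1}+\alpha_k-\frac{H_k}{s_k^2},\qquad \psi_{k-1}\ge\frac{\|g_k-p_{k-1}\|^2}{2s_{k-1}^2}. \tag{6}$$

The identity is immediate. The inequality follows by averaging (5) with the weights that form $a_{k-1}$. If the algorithm stops with $g_k=0$, we count this as an ordinary iteration with $s_k=\psi_k=r_{k+1}=0$.

**LEMMA 1.** In an ordinary iteration, $r_{k+1}\le\max(1,r_k)$ and

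$$\psi_k\le\psi_{k-1}+w\max(1,r_k)\,\varepsilon_{k+1},\qquad \log\frac{s_{k-1}}{s_k}\ge\frac{\varepsilon_k^2}{10\Delta^2}.$$

If $r_k\le1$, then also $\|g_{k+1}-g_k\|\le s_k(1+w\varepsilon_{k+1})$.

PROOF. If $r_k\ge1$, then $p_k=p_{k-1}$. Otherwise $\lambda_k>0$ and $\langle g_k,p_k\rangle=s_k^2$. In both cases $\langle g_k,p_k\rangle=\max(1,r_k)s_k^2$, so $\alpha_k\le w\max(1,r_k)$. Convexity along the line gives $r_{k+1}\le\max(1,r_k)$ and $H_k\ge\alpha_kr_{k+1}s_k^2$.

If $0<\lambda_k<1$, then $s_k^2=\langle p_k,p_{k-1}\rangle\ge(1-\lambda_k)s_{k-1}^2$. The inequality between the outer terms is trivial when $\lambda_k$ is $0$ or $1$. The bound on $\psi_k$ now follows from (6).

If $\varepsilon_k>0$, Step 2 gives $\|g_k-p_{k-1}\|^2\le5\Delta^2s_{k-1}^2$. Trying the weight $\varepsilon_k/(5\Delta^2)$ in Step 3 shows that $s_k^2\le s_{k-1}^2(1-\varepsilon_k^2/(5\Delta^2))$.

Finally, if $r_k\le1$, then (5) gives $\|g_{k+1}-g_k\|^2\le\langle g_{k+1}-g_k,x_{k+1}-x_k\rangle\le w\varepsilon_{k+1}s_k^2$. $\square$

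The next lemma is the reason for the exponential distribution. On average, a random iteration nearly cancels the last two terms of the identity in (6), and it barely increases $s_k$.

**LEMMA 2.** Let $\kappa$ be large and let iteration $k$ be random. With expectations conditional on the past,

$$E\log\frac{s_k}{s_{k-1}}\le\frac{r_k}{\Delta^2}+\frac1{\Delta^4},\qquad 
E\Big[\psi_k+\frac\Delta2r_{k+1}\Big]\le\psi_{k-1}-\frac1{16}+\frac{5\,EH_k}{w\,s_{k-1}^2}.$$

Moreover $s_k^2\ge s_{k-1}^2/2$ for every value of $\xi$.

PROOF. Write $s=s_{k-1}$, $r=r_k<1$ and $q=s^2/\|g_k\|^2<\Delta^{-2}$. Then $t=\xi q$ and

$$\frac{s_k^2}{s^2}=\frac{1+2tr+\xi^2q}{(1+t)^2}\ge\frac1{1+q}. \tag{7}$$

Hence $\log(s_k/s)\le tr+\xi^2q/2-t+t^2/2$. Since $E\xi^j=j!$, its expectation is at most $qr+q^2$. This proves the first and last assertions.

Since $1-\lambda_k=1/(1+t)$, (7) also gives

$$E\Big[(1-\lambda_k)\frac{s^2}{s_k^2}\Big]\le E\big[1+\xi q-\xi^2q+\xi^4q^2\big]\le1-\frac q2.$$

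By (6), $\psi_{k-1}\ge1/(4q)$. So the first term of the identity in (6) has expectation at most $\psi_{k-1}-1/8$.

Next write $x_{k+1}=x_k-\alpha v$ and $h(\xi)=H_k/s^2$. Since $\langle g_k,v\rangle=s^2(r+\xi)$, the search interval is $0\le\alpha\le\Delta(r+\xi)$. In particular $h\le\Delta(1+\xi)^2$. We have

$$h(\xi)=s^{-2}\max_{0\le b\le1}\Big[f(x_k)-f\big(x_k-b\Delta(r+\xi)(p_{k-1}+\xi qg_k)\big)\Big].$$

This function is locally Lipschitz. Wherever it is differentiable, its derivative is the partial derivative in $\xi$ at a maximizing $b$. Also $\langle g_{k+1},v\rangle=0$ if $b<1$. Thus, almost everywhere,

$$h'=\Delta\frac{\langle g_{k+1},v\rangle}{s^2}+\alpha\frac{\langle g_{k+1},g_k\rangle}{\|g_k\|^2}\ge\frac\Delta2r_{k+1}+\alpha-\alpha\sqrt{2qh}.$$

Here we used (7) and the bound $\|g_{k+1}-g_k\|^2\le2H_k$, which follows from (5) and $r_{k+1}\ge0$.

If $\xi\le2\log\kappa$, then $q\alpha\le3/w^2$, and so

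$$\alpha\sqrt{2qh}=\sqrt{2q\alpha}\,\sqrt{\alpha h}\le 2(\alpha+h)/w.$$

In all cases this term is at most $2\Delta(1+\xi)^2$. The event $\xi>2\log\kappa$ therefore contributes $o(1)$ to its expectation as $\kappa\to\infty$. Integration by parts gives $Eh'=Eh-h(0)\le Eh$. Consequently

$$(1-2/w)E\alpha+\tfrac\Delta2Er_{k+1}\le(1+2/w)Eh+o(1),$$

and hence $E(\alpha-h)+\frac\Delta2Er_{k+1}\le5Eh/w+o(1)$. Finally, $\alpha_k=(1+t)\alpha$ and (7) give

$$\alpha_k-H_k/s_k^2\le\alpha-h+\alpha t+h(2t+\xi^2q).$$

The last two terms have expectation $O(q\Delta)=o(1)$. Inserting these estimates in (6) proves the lemma. $\square$

**THEOREM 1** (Complexity). There is an absolute constant $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$, in every dimension. Let $f$ have an $L$-Lipschitz gradient, and let $\delta_j$ be the value of $f-f^*$ after $j$ cycles of $N=\lceil\kappa^{6/7}\log\kappa\rceil$ iterations.

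(i) If $f$ is strongly convex with modulus $L/\kappa$, then $E\delta_j\le2^{-j}\delta_0$.

(ii) If $f$ is convex, every point of the initial level set is within distance $D$ of a minimizer, and $\kappa=LD^2/\epsilon$, then $E\delta_j\le2^{-j}\delta_0+\epsilon$.

PROOF. Again let $L=1$. Consider a cycle that starts with error $\delta>0$. In case (i), and in case (ii) if $\delta\ge\epsilon$, its iterates stay within distance $\sqrt{2\kappa\delta}$ of the minimizers. Since $f$ never increases, it suffices to show that such a cycle ends with expected error at most $\delta/2$.

Put $\sigma^2=\delta/(128\kappa)$ and $M=\kappa/w=\kappa^{6/7}\sqrt{\log\kappa}$. Let $T$ be the first $k\in\{1,\dots,N\}$ with $s_k<\sigma$, or $N$ if there is none. Among the iterations $k\le T$, let $N_o$ be the number of ordinary ones and $N_r$ the number of random ones. Let $J$ count the random ones that follow an ordinary one. Put

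$$Y=\sum_{\rm ordinary}\min\Big(1,\log\frac{s_{k-1}}{s_k}\Big),\qquad Z=\sum_{\rm random}r_{k+1},\qquad B=\sum_{\rm ordinary}(1+w\varepsilon_{k+1}).$$

All these variables have finite expectation. By Lemma 1, $\sum_{\rm ordinary}\varepsilon_k^2\le10\Delta^2Y$.

We first bound $N_o$. If $2\le k\le T$ and $r_k\ge1/2$, then search $k-1$ used its whole interval. So $\alpha_{k-1}\ge w/2$ and $H_{k-1}\ge w\sigma^2/4$. This happens at most $CM$ times. Every other ordinary iteration except the first has $\varepsilon_k>1/2$. Hence $N_o\le CM+40\Delta^2Y$. Using $w\varepsilon\le1+w^2\varepsilon^2$, we get

$$B\le2N_o+10w^2\Delta^2Y+w(J+1)\le C(M+w^2\Delta^2Y+wJ). \tag{8}$$

To bound $J$, consider a maximal run of ordinary iterations that is followed by a random one. Apart from the first run, at most $Z$ runs begin with $r_k\ge1$. In any other run $r_k\le1$ throughout, and the ratio $\|g_k\|/s_{k-1}$ rises from at most $\Delta$ to more than $2\Delta$. If $s_k$ falls to $3/4$ of its value before the run, the run contributes at least $1/4$ to $Y$. Otherwise the last assertion of Lemma 1 shows that it contributes at least $\Delta/2$ to $B$. Thus

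$$J\le1+Z+4Y+2B/\Delta. \tag{9}$$

Since $w/\Delta\to0$, (8) becomes $B\le C(M+w^2\Delta^2Y+wZ)$.

Next we telescope $\log s_k$ up to $T-1$ and use $s_0^2\le2\delta$. The last iteration changes the resulting estimate by at most one, so

$$Y\le C\log\kappa+\sum_{\rm random}\log(s_k/s_{k-1}).$$

Lemma 2 and $N\le\Delta^4$ give $EY\le C\log\kappa+E(Z+J)/\Delta^2$. Multiply by $w^2\Delta^2$, and use (9) and $w^2\Delta^2\log\kappa=\Delta^3\le M$. This yields

$$w^2\Delta^2EY\le C\big(M+w^2EZ+EB/\log\kappa\big).$$

For large $\kappa$ we conclude that

$$EB\le C(M+w^2EZ). \tag{10}$$

Finally we sum the estimates for $\psi_k$. In each run of ordinary iterations, the case $r_k>1$, $\varepsilon_{k+1}>0$ occurs at most once, and then $r_k$ is at most the term of $Z$ that precedes the run. So ordinary iterations raise $\psi$ by at most $B+wZ$ in total. Also $\sum_{\rm random}H_k/s_{k-1}^2\le\delta/\sigma^2$. By Lemma 2,

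$$E\psi_T+\tfrac1{16}EN_r+\tfrac\Delta2EZ\le EB+wEZ+CM\le C(M+w^2EZ).$$

Since $\Delta=w^2\log\kappa$, the last term is absorbed on the left. Together with (10) and $N_o\le B$, this gives

$$E\psi_T\le CM,\qquad ET\le CM.$$

If $s_T<\sigma$, we evaluate $a_T\le f$ at the minimizer nearest to $x_{T+1}$ and find

$$f(x_{T+1})-f^*\le\sigma^2\psi_T+\sigma\sqrt{2\kappa\delta}=\sigma^2\psi_T+\delta/8.$$

Otherwise $T=N$, which has probability at most $CM/N$. The expected error at the end of the cycle is therefore at most $(1/8+CM/\kappa+CM/N)\delta$. This is at most $\delta/2$ for large $\kappa$. $\square$

## 3 Deterministic Algorithms

A *deterministic rule* chooses $\lambda_k\in[0,1]$ and $W_k$ as arbitrary functions of $L$, $\kappa$ and the data $(x_j,f(x_j),g_j)$, $j\le k$. This covers (2), the Fletcher–Reeves and Dai–Yuan formulas, the nonnegative part of any other formula, and their hybrids, with any deterministic restart test. The algorithm of Section 2 uses the same information, together with random numbers.

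We shall build a function on which a given rule keeps turning along an almost level curve. The first step is a polygon that lies on one side of a hyperplane through each of its vertices, whatever turning angles the rule chooses.

Let $\tau_0\perp n_1$ be unit coordinate vectors. Angles $\theta_1,\theta_2,\dots$ are announced one at a time, and

$$\tau_k=\cos\theta_k\,\tau_{k-1}-\sin\theta_k\,n_k. \tag{11}$$

After learning $\theta_k$, we choose a length $l_k$ and a unit vector $n_{k+1}\perp\tau_k$. Put $E_k={\rm span}(\tau_{k-1},n_k)$ and

$$\Theta_{j,k}=\sum_{j\le i<k}\theta_i,\qquad \Pi_{j,k}=\sum_{j\le i<i'<k}\theta_i\theta_{i'},\qquad S_{j,k}=\sum_{j\le i<k}l_i\tau_i.$$

**LEMMA 3.** There is an absolute $\delta>0$ with the following property. If all $\theta_k\in(0,\pi/2+\delta]$, the choices can be made, using at most one new coordinate per step, so that $c\theta_k\le l_k\le C\theta_k$ and, for $j<k$,

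(a) $\|n_k-n_j\|\le C\Theta_{j,k}$;

(b) $|\langle v,v'\rangle|\le Ce^{-c\Theta_{j,k}}$ for unit vectors $v\in E_j$, $v'\in E_k$;

(c) $-\langle n_j,S_{j,k}\rangle\ge c\min(\Theta_{j,k}^2,1)$;

(d) $\langle n_k,S_{j,k}\rangle\ge c\min(\Pi_{j,k},1)$.

PROOF. Fix a small $\iota>0$ and then a much smaller $\delta$. Within this proof $c,C$ do not depend on $\iota,\delta$, while $c'>0$ may. A *new* vector is a coordinate vector not used before.

*Construction.* The steps are grouped into epochs. Let an epoch begin with step $a$, and put $b=\tau_{a-1}$, $e=-n_a$ and $r_k=\langle\tau_k,b\rangle$. Its last step is the first $k\ge a$ with $r_k\le1/2$. Let $Q$ be the cone generated by $e$ and the new vectors introduced during the epoch. Then $Q\perp b$, and elements of $Q$ have nonnegative inner products. At each step $k$ of the epoch we shall have

$$\tau_{k-1}\in r_{k-1}b+Q,\qquad n_k=\frac{\omega_kb-h_k}{\sqrt{1+\omega_k^2}},\qquad \omega_k=\frac{\langle h_k,\tau_{k-1}\rangle}{r_{k-1}}\ge0, \tag{12}$$

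with a unit vector $h_k\in Q$. Initially $h_a=e$.

Call step $k$ *small* if $\theta_k\le\iota$. In that case we obtain $h_{k+1}$ by advancing $h_k$ by arc length $\theta_k/\iota$ along a path of quarter circles $h^0\to h^1\to h^2\to\cdots$, and we define $n_{k+1}$ by (12). Here $h^1,h^2,\dots$ are new. A fresh path, with $h^0$ equal to the current $h$, starts at the beginning of the epoch and after each large step.

If step $k$ is *large*, that is $\theta_k>\iota$, we take a new vector $\hat e$ and put

$$n_{k+1}=\delta\,\frac{b-r_k\tau_k}{\sqrt{1-r_k^2}}-\sqrt{1-\delta^2}\;\hat e. \tag{13}$$

By (11),

$$r_k=r_{k-1}\cos\theta_k-\langle n_k,b\rangle\sin\theta_k. \tag{14}$$

So $r_k>0$ forces $\cos\theta_k>0$, and (12) then holds at $k+1$. If such a step is large, $\omega_{k+1}\le2\delta$. After a small step, $r_k\ge1/3$. In both cases $\|n_{k+1}-n_k\|\le C\theta_k/\iota$, which proves (a).

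Two points of a path have nonnegative inner product. It is at least $\cos(3/2)$ at arc distance at most $3/2$, and zero at arc distance at least $\pi$. Expand $\tau_{k-1}$ by (11) back to the start of the current path. By (14), the products of cosines that occur are at least $1/3$. We obtain

$$\omega_k\le C\min(\Theta_{a,k},\iota), \tag{15}$$

and $\omega_k\ge c\iota$ once the path has been followed for arc length one. The bound (15) also holds just after a small last step.

By (14), $r_k$ now falls by at least $c\iota\theta_k$ in every step, except for small steps of total angle at most $2\iota$ at the start of each path. Each path but the first follows a large step. So an epoch has total angle at most $C/\iota\le\iota^{-2}$. A complete epoch has total angle at least $\pi/3$. Define

$$l_k=\theta_k^2+\iota^2\theta_k+\min(\Theta_{a,k+1}/\iota,1)-\min(\Theta_{a,k}/\iota,1).$$

Before the last step, $1/2<r_k\le\exp(-\sum_{i=a}^k\theta_i^2/2)$. So the lengths in an epoch sum to at most $6$, and in a complete epoch to at least $1$.

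Let $k$ be the last step, and put $\Lambda=l_a+\dots+l_{k-1}$. The next epoch starts with $b'=\tau_k$ and $e'=-n_{k+1}$. From (11)–(15),

$$-C\iota\Lambda-\delta\le\langle b',b\rangle\le\tfrac12,\quad \langle b',e\rangle\ge-\delta,\quad |\langle e',b\rangle|\le C\iota\Lambda+\delta,\quad |\langle e',e\rangle|\le2\delta. \tag{16}$$

For the last bound after a small step, note that either the first path has long left $e$, or the current path began at a vector given by (13).

*Proof of (b).* A vector $v'$ from a later epoch lies in the span of $b'$, $e'$ and later new vectors. So (16) gives

$$|\langle v',b\rangle|+\tfrac1{10}|\langle v',e\rangle|\le\tfrac35\Big(|\langle v',b'\rangle|+\tfrac1{10}|\langle v',e'\rangle|\Big).$$

Unit vectors that are $i$ epochs apart therefore have inner product at most $C(3/5)^i$ in modulus. This proves (b).

*Proof of (c).* Let $U=S_{a,k}$ for any $k\ge a$. By the geometric decay just proved, its components along $b$ and $e$ are at most $C$ in modulus. We claim that

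$$\langle U,v\rangle\ge\tfrac12\sum l_i\langle\tau_i,v\rangle_+-C\delta\qquad\text{for }v=b,e, \tag{17}$$

where the sum runs over the steps of $U$ in this epoch. If $U$ does not contain the last step, this follows from (12). Otherwise write $U=U^0+lb'+U'$, where $U^0$ collects the steps before the last and $U'$ those after it. We have $\langle U^0,b\rangle\ge\Lambda/2$ and

$$\langle U,v\rangle=\langle U^0,v\rangle+\big(l+\langle U',b'\rangle\big)\langle b',v\rangle+\langle U',e'\rangle\langle e',v\rangle.$$

For $v=b$, (16) gives

$$\langle U,b\rangle\ge\tfrac12\langle U^0,b\rangle+l\langle b',b\rangle_+-\tfrac12\langle U',b'\rangle_--C\delta.$$

Induction on the number of epochs shows that all the negative parts $\langle U',b'\rangle_-$ are at most $2C\delta$. This proves (17) for $b$, and then (16) proves it for $e$.

Now put $X_i=-\langle n_j,\tau_i\rangle$. Then $X_{j-1}=0$ and

$$X_i=\cos\theta_i\,X_{i-1}+\sin\theta_i\,\langle n_j,n_i\rangle.$$

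Take $\theta_*=c\iota$ so small that $\langle n_j,n_i\rangle\ge1/2$ whenever $\Theta_{j,i}\le\theta_*$. For these $i$ the recursion gives $X_i\ge c\Theta_{j,i+1}$. Those with $i<k$ contribute at least $c\iota^2\min(\Theta_{j,k},\theta_*)^2$ to $\sum l_iX_i$. This proves (c) if $\Theta_{j,k}\le\theta_*$.

In general, by (12), the normals of one epoch have nonnegative inner products. So $X_i\ge0$ in the epoch of $j$ before its last step, and the components of $-n_j$ along $b'$ and $e'$ are at least $-\delta$. Applying (17) to the next epoch, we get

$$-\langle n_j,S_{j,k}\rangle\ge\tfrac12\sum l_i(X_i)_+-C\delta,$$

where the sum runs over the steps $j\le i<k$ of these two epochs. They include all those with $\Theta_{j,i}\le\theta_*$. Since $\delta$ is much smaller than $\iota^2\theta_*^2$, (c) follows.

*Proof of (d).* Let step $k-1$ belong to the epoch that begins at $a$, and put $Z_i=\langle n_k,\tau_i\rangle$. We first show that

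$$Z_i\ge c'\,\Theta_{i+1,k}\qquad(a-1\le i<k). \tag{18}$$

We have $Z_{k-1}=0$. If $r_{k-1}\le0$, then $|r_{k-1}|\le C\iota$ by (16), and (13) gives $Z_i\ge\delta/4$ for $i<k-1$. This proves (18), since epochs have bounded angle.

If $r_{k-1}>0$, then $n_k$ has the form (12), and all cosines in the epoch so far are positive. The relation $Z_i=\cos\theta_iZ_{i-1}-\sin\theta_i\langle n_k,n_i\rangle$ gives $Z_{i-1}\ge Z_i\ge0$. With $\tilde n_i=\sin\theta_i\tau_{i-1}+\cos\theta_in_i$, we also have

$$Z_{i-1}=\cos\theta_i\,Z_i+\sin\theta_i\,\langle n_k,\tilde n_i\rangle.$$

For a small step, $\langle n_{i+1},\tilde n_i\rangle=\langle n_{i+1},n_i\rangle/\cos\theta_i\ge1/2$. For a large step, $\langle n_{i+1},\tilde n_i\rangle\ge\delta\langle b,\tilde n_i\rangle\ge\delta\iota/4$. By (a), it follows that $Z_{i-1}\ge c'\Theta_{i,k}$ as long as $\Theta_{i+1,k}\le c\delta\iota^2$. Monotonicity gives (18) for the remaining $i$. Multiplying (18) by $l_i$ and summing proves (d) when $j\ge a$.

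Let $j<a$, and put $V=S_{j,a}$ and $\nu=\min(l_j+\dots+l_{a-1},1)$. The directions of the preceding epoch satisfy $|\langle\tau_i,e\rangle|\le C\iota$, by (13) or by (12), (15) and (18). For older directions, (16) gives the same bound with a geometrically decaying factor. Hence

$$|\langle V,b\rangle|\le C\nu,\qquad |\langle V,e\rangle|\le C\iota\nu.$$

We show by induction over the epochs that

$$\langle V,b\rangle\ge\nu/20,\qquad\langle V,n_a\rangle\ge0, \tag{19}$$

where $V=0$ and $\nu=0$ in the epoch that contains $j$. Assume (19). If $r_{k-1}>0$, then

$$\langle n_k,V\rangle=Z_{a-1}\langle V,b\rangle+\langle n_k,n_a\rangle\langle V,n_a\rangle, \tag{20}$$

and both terms are nonnegative. If $r_{k-1}\le0$, then (13) gives $\langle n_k,V\rangle\ge\delta\nu/40$. With (18), this carries the second part of (19) to the next epoch.

For the first part, suppose that $\langle b',b\rangle\ge1/4$. Then $\langle b',\tau_i\rangle\ge1/8$ throughout the epoch, and $\langle b',V\rangle\ge-C\iota\nu$. This suffices, because a complete epoch has length at least one. If $\langle b',b\rangle<1/4$, the last angle is at least $1/4$. The last step then contributes at least $1/16$ along $b'$, and all earlier steps together contribute at least $-C\iota$. This proves (19).

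We now know that

$$\langle n_k,S_{j,k}\rangle\ge c'\big(\Pi_{a,k}+\Theta_{a,k}\min(\Theta_{j,a},1)\big).$$

Since $\Pi_{j,k}=\Pi_{j,a}+\Theta_{j,a}\Theta_{a,k}+\Pi_{a,k}$, this proves (d) when $\Theta_{a,k}\ge\theta_*$. In particular (d) holds whenever $k$ begins an epoch. If $\Theta_{a,k}<\theta_*$, then $\langle n_k,n_a\rangle\ge1/2$, so the second term of (20) adds $c'\min(\Pi_{j,a},1)$. As $\Theta_{j,a}\ge3$ implies $\Pi_{j,a}\ge1$, (d) follows in this case too. $\square$

We also need the interpolation theorem of Taylor, Hendrickx and Glineur [15]. Finitely many triples $(y_j,G_j,F_j)$ are the points, gradients and values of a convex function with $L_0$-Lipschitz gradient if and only if

$$D(k,j):=F_k-F_j-\langle G_j,y_k-y_j\rangle\ge\frac{\|G_k-G_j\|^2}{2L_0}\quad\text{for all }j,k. \tag{21}$$

**THEOREM 2.** There are absolute constants $c_0,C_0>0$ with the following property. Let $L>0$, let $\kappa$ be sufficiently large, $T=\lfloor c_0\kappa/\log^3\kappa\rfloor$ and $n\ge T+3$. For every deterministic rule with $C_0\log\kappa\le W_k\le\infty$, and every $x_1\in R^n$, there is a function $f$ with $L$-Lipschitz gradient and strong convexity modulus $L/\kappa$ such that

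$$f(x_{T+1})-f^*\ge\tfrac34\big(f(x_1)-f^*\big).$$

PROOF. Fix an absolute $\eta>0$ that is small relative to the constants of Lemma 3. The constants $c,C$ and those in $O(\cdot)$ below do not depend on $\eta$. Let $e_0$ be a coordinate vector, and write $x=y+ze_0/m$ with $y\perp e_0$. We construct

$$f(x)=F(y)+\tfrac m2\|x\|^2,$$

where $F$ is convex with $L_0$-Lipschitz gradient, $L_0=C/\eta^3$ and $m=L_0/(\kappa-1)$. By scaling and translation we may assume that $L=L_0+m$ and $x_1=e_0/m$. Every step will end at the exact minimizer on its line. An iteration with $\lambda_k=0$ then does not move and can be ignored, so we may use (1) with $\beta_k\ge0$.

*The data.* We apply Lemma 3 in $e_0^\perp$. Put $K=\eta^{-1}\log(1/m)$ and $F_1=4\eta^{-3}$, and define

$$A_k=\sqrt{F_k},\qquad K_k=\min(K,\eta A_k),\qquad u_0=1/A_1.$$

At $x_k$ we report the value $F_k+\frac m2\|x_k\|^2$ and the gradient $g_k=G_k+mx_k$, where $G_k=A_kn_k+\zeta_k\tau_{k-1}$. The number $\zeta_k$ makes $g_k$ orthogonal to $\tau_{k-1}-mu_{k-1}x_k$. Explicitly,

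$$\zeta_k=\frac{u_{k-1}\big(m^2\|x_k\|^2+mA_k\langle n_k,y_k\rangle\big)-m\langle\tau_{k-1},y_k\rangle}{1-mu_{k-1}\langle\tau_{k-1},y_k\rangle}. \tag{22}$$

Inductively, $\beta_kd_{k-1}=\beta(\tau_{k-1}-mu_{k-1}x_k)$ for some $\beta\ge0$, with $\beta=0$ when $k=1$. Define $\theta_k\in(0,\pi)$ by $\cot\theta_k=(\beta-\zeta_k)/A_k$. Then $d_k=(A_k/\sin\theta_k)(\tau_k-mu_kx_k)$, where

$$u_k=(1+\beta u_{k-1})\frac{\sin\theta_k}{A_k}=u_{k-1}\cos\theta_k+(1+\zeta_ku_{k-1})\frac{\sin\theta_k}{A_k}. \tag{23}$$

Lemma 3 supplies $l_k$ and $n_{k+1}$. We set $\ell_k=K_kA_kl_k$ and

$$x_{k+1}=x_k+\ell_k(\tau_k-mu_kx_k),\qquad F_{k+1}=F_k-m\langle x_{k+1},x_{k+1}-x_k\rangle-\eta^3F_k\theta_k^2. \tag{24}$$

Since $\tau_k-mu_kx_{k+1}=(1-mu_k\ell_k)(\tau_k-mu_kx_k)$, the induction continues, and $g_{k+1}\perp d_k$. Thus

$$F_{k+1}-F_k=\langle G_{k+1},y_{k+1}-y_k\rangle-\eta^3F_k\theta_k^2. \tag{25}$$

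Also $y_1=0$, $z_1=1$, $z_{k+1}=(1-mu_k\ell_k)z_k$, and

$$y_k=\frac{z_k}{z_j}y_j+\sum_{j\le i<k}\frac{z_k}{z_{i+1}}\ell_i\tau_i. \tag{26}$$

*Bounds on the data.* Choose $c_0$ so that $T\le\eta^5/(mK^3)$. Put $\Lambda_k=\sum_{i<k}\ell_i$ and

$$\Psi(t)=\frac12+\eta^{-1/4}\int_{\eta^{-3}}^t\frac{ds}{s\min(K,\eta\sqrt s)}.$$

Then $1/2\le\Psi\le1$ on $[\eta^{-3},1/m]$. We prove by induction that, for $k\le T+1$,

$$\eta^{-3}\le F_k\le F_1+2\Lambda_k,\qquad \Lambda_k\le\frac\eta{mK},\qquad \frac1{4A_k}\le u_{k-1}\le\sqrt{\Psi(F_k)}, \tag{27}$$

and that $|\log(F_{i+1}/F_i)|\le C\eta\theta_i$ for $i<k$.

Assume this up to $k$. Then $mKF_k\le3\eta$, $m\|y_k\|\le\eta$ and $1-\eta\le z_k\le1$. By (26) and Lemma 3(b), $|\langle v,y_k\rangle|\le CK_kA_k$ for unit $v\in E_k$. So (22) gives $|\zeta_k|\le2$, and $\theta_k\le\pi/2+\delta$, as Lemma 3 requires. From (23),

$$u_k\le1+3/A_k,\qquad 4A_ku_k\ge3\sin\theta_k+\cos\theta_k\ge1+\theta_k.$$

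Moreover $m|\langle\tau_k,y_{k+1}\rangle|\le CmKA_k\le C\eta/A_k\le u_k/4$. Therefore

$$-m\langle x_{k+1},x_{k+1}-x_k\rangle=\ell_k\,\frac{u_km^2\|x_{k+1}\|^2-m\langle\tau_k,y_{k+1}\rangle}{1-mu_k\ell_k}\in\Big[\frac{u_k\ell_k}2,\,2\ell_k\Big].$$

This gives the upper bound on $F_{k+1}$. Since $\ell_k\le C\eta F_k\theta_k$, it also gives $|\log(F_{k+1}/F_k)|\le C\eta\theta_k$, and hence $u_k\ge1/(4A_{k+1})$.

If $F_k\le4\eta^{-3}$, then $u_k\ell_k/2\ge c\eta^{-1/2}\theta_k\ge\eta^3F_k\theta_k^2$, so $F_{k+1}\ge F_k$. Otherwise $F_{k+1}\ge F_k/2$. In both cases $F_{k+1}\ge\eta^{-3}$.

The bound $u_k^2\le\Psi(F_{k+1})$ is clear if $u_k^2\le1/2$. Otherwise $u_{k-1}\ge1/2$, and it follows by comparing

$$u_k^2-u_{k-1}^2\le\frac{C\theta_k}{A_k}-c\theta_k^2,\qquad \Psi(F_{k+1})-\Psi(F_k)\ge\frac{c\eta^{-1/4}\theta_k}{A_k}-C\eta^2\theta_k^2.$$

For small $m$ we have $\ell_k\le\eta/(mK)$. Summing (24) gives $\eta^3\sum_{i\le k}F_i\theta_i^2\le F_1+2\Lambda_{k+1}\le5\eta/(mK)$. By the Cauchy–Schwarz inequality,

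$$\Lambda_{k+1}\le CK\Big(T\sum_{i\le k}F_i\theta_i^2\Big)^{1/2}\le\frac{C\eta^{3/2}}{mK}\le\frac\eta{mK}.$$

This closes the induction.

*Interpolation.* Fix $j<k$, and write $\Theta,\Pi,S$ for $\Theta_{j,k},\Pi_{j,k},S_{j,k}$.

Suppose first that $\Theta\le3$. In step $i$ the quantities $u,\tau,n$ change by $O(\theta_i)$, while $mx$ and $\log A$ change by $O(\eta\theta_i)$. Since $1/A_i$ and $m\|y_i\|$ are at most $\eta$, (22) shows that $\zeta_i/A_i$ is $O(\eta)$ and changes by $O(\eta\theta_i)$. Hence, for $j\le i<i'\le k$,

$$G_{i'}-G_i=A_j\big(n_{i'}-n_i+O(\eta\Theta_{i,i'})\big),\qquad y_{i+1}-y_i=K_jA_j\big(l_i\tau_i+O(\eta\theta_i)\big).$$

By (25), Lemma 3 and $n_{i+1}\perp\tau_i$,

$$\begin{aligned}
D(k,j)&=\sum_{j\le i<k}\big[\langle G_{i+1}-G_j,y_{i+1}-y_i\rangle-\eta^3F_i\theta_i^2\big]\\
&\ge K_jF_j\big(-\langle n_j,S\rangle-C\eta\Theta^2\big)\ge cF_j\Theta^2,\\[2pt]
D(j,k)&=\sum_{j\le i<k}\big[\langle G_k-G_{i+1},y_{i+1}-y_i\rangle+\eta^3F_i\theta_i^2\big]\\
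&\ge K_jF_j\big(\langle n_k,S\rangle-C\eta\Pi\big)+c\eta^3F_j\sum_{j\le i<k}\theta_i^2\ge c\eta^3F_j\Theta^2.
\end{aligned}$$

The last step uses $\Theta^2=\sum\theta_i^2+2\Pi$. Since $\|G_k-G_j\|^2\le CF_j\Theta^2$, (21) holds in both orders.

Suppose now that $\Theta>3$, so that $\Pi\ge1$. The factor $K_iA_i$ changes at relative rate $O(\eta)$ per unit angle, while the inner products in Lemma 3(b) decay at a fixed rate. So (26) gives

$$\langle G_i,y_k-y_j\rangle=K_iF_i\big(\langle n_i,S\rangle+O(\eta)\big)\qquad\text{for }i=j\text{ and }i=k.$$

As $K_i\ge\eta^{-1/2}$, parts (c) and (d) of Lemma 3 show that $D(k,j)$ and $D(j,k)$ are both at least $F_j+F_k$. Since $\|G_k-G_j\|^2\le4(F_j+F_k)$, (21) holds again. The function $F$ therefore exists.

*Conclusion.* Since $g_{k+1}\perp d_k$, the point $x_{k+1}$ is the unique minimizer of $f$ on its line. From $\langle g_k,d_k\rangle=-\|g_k\|^2$ we get $-\langle g_k,x_{k+1}-x_k\rangle\ge c\ell_kA_k\theta_k$. The ratio of this step to the Lipschitz step is

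$$\frac{L\|x_{k+1}-x_k\|^2}{-\langle g_k,x_{k+1}-x_k\rangle}\le CLK\le C_0\log\kappa$$

for a suitable $C_0$. So (4) returns $x_{k+1}$, and the rule generates exactly our points. Finally $f(x_1)-f^*\ge f(x_1)-f(0)=1/(2m)$, whereas

$$f(x_1)-f(x_{T+1})\le F_1+\frac{1-z_{T+1}}m\le F_1+\Lambda_{T+1}\le\frac1{8m}.\qquad\square$$

## 4 Comparisons

The table lists the worst-case number of iterations needed to halve $f-f^*$ on smooth strongly convex functions, for large $\kappa$ and unrestricted dimension.

| Method | Of the form (3), (4) | Iterations |
|---|---|---|
| Steepest descent with exact search | yes | order $\kappa$ |
| Any deterministic rule with $W_k\ge C_0\log\kappa$, including (2) | yes | at least $c_0\kappa/\log^3\kappa$ |
| Algorithm of Section 2 (expected error) | yes | at most $\lceil\kappa^{6/7}\log\kappa\rceil$ |
| Nesterov's method [8] | no | $O(\sqrt\kappa)$ |

For large $\kappa$ our algorithm satisfies $W_k\ge w\ge C_0\log\kappa$. The second and third rows thus concern the same recurrence, the same class of line searches and the same information. Within this class, randomization gains a factor of order at least $\kappa^{1/7}/\log^4\kappa$.

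Both theorems have limits. Theorem 1 uses the finite search intervals, and a step that ends at the end of its interval need not satisfy Wolfe's curvature condition. We have not proved a gain under unlimited exact search or under an arbitrary Wolfe search, and we do not claim that the exponent $6/7$ is optimal. Theorem 2 does not cover negative parameters, shorter intervals, or rules that inspect $f$ away from the iterates. The constants have not been optimized, and no numerical experiments are reported.
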